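# Hellinger Distances Determine the Exponents of the Bias–Variance Trade-off in Smooth Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Brown used the Hellinger modulus of continuity to show that bias cannot be removed from a singular problem. We determine, to the order of exponents, how far bias can be reduced and at what cost in variance. The functional is any bounded one. The family need not be convex, but must satisfy a smoothness condition, which holds for compact subsets of the interior of an exponential family and for normal mixtures with bounded means. The answer is a modulus involving many distributions but only their pairwise Hellinger distances. We also describe all trade-off curves that can occur in the range where bias is at most the standard deviation. In compact exponential models, subproblems of bounded size decide the trade-off to any given precision. If the functional there is continuous and semialgebraic, bias at bounded variance is either exponentially small or bounded below by a power of the sample size.

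*Key words and phrases.* Bias–variance trade-off, modulus of continuity, Hellinger distance, singular problems, finite mixtures.

## 1. Introduction

Liu and Brown [16] showed that no unbiased estimator has locally bounded variance at a point where the Hellinger modulus of continuity has infinite slope. They took this as evidence that a trade-off between bias and variance is inherent in such problems. Their argument compares two distributions at a time and gives a necessary condition only. It leaves open how far the bias can be reduced, what the reduction costs, and what can obstruct it when the modulus is regular.

For linear functionals on convex families, two distributions are enough to answer these questions ([8], [17], [19]). Many singular models, such as finite mixtures and models with rank constraints, are not convex, and there two distributions are not enough. For example, the midpoint of the two means of a normal mixture, with bounded means and weights bounded below, has minimax rate $n^{-1/6}$. We shall see that its bias can be lowered as far as $n^{-1/4}$ at the price which pairs of distributions predict, and that no polynomially bounded variance buys a better exponent.

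This paper determines the trade-off for every bounded functional on every family that is *smooth* in the sense of Section 2. Smoothness is a condition on likelihood ratios. It passes to arbitrary subfamilies, so it does not restrict the singularities of a model. We introduce a modulus that bounds the trade-off from both sides, up to a factor $n^{\eta}$ in the sample size and an error $n^{-K}$, for any $\eta>0$ and $K$. It depends on the family only through pairwise Hellinger distances. Thus two smooth problems that are isometric have the same attainable exponents of bias and variance, however high the order of the bias.

Section 2 contains these results and a description of the curves that can occur. Section 3 gives sharper conclusions within exponential families. Section 4 treats mixtures, the limits of the results, and earlier work. All proofs are in Section 5.

## 2. Smooth families

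Let $X_1,\dots,X_n$ be i.i.d. from a member of a family $\mathbf F$, and let $T:\mathbf F\to[-1,1]$ be the functional to be estimated. Write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ and $N(\varepsilon,F)=\{G\in\mathbf F:H(F,G)\le\varepsilon\}$. For an estimator $U$, put
$$\operatorname{bias}(U)=\sup_F|E_FU-T(F)|,\qquad \operatorname{sd}(U)=\sup_F(\operatorname{Var}_FU)^{1/2}.$$

**Definition 2.1** (Smooth family). Let $p\ge4$ be an integer. The family $\mathbf F$ is *$p$-smooth* if it is totally bounded for $H$ and the following holds for all sufficiently small $\varepsilon$. For each $F\in\mathbf F$ there are a measurable set $\Omega$ and a linear space $V$ of measurable functions on $\Omega$, containing the constants, such that:

(a) $\sup_\Omega|u|\le\varepsilon^{-1/p}(\int_\Omega u^2\,dF)^{1/2}$ for all $u\in V$;

(b) every $G\in N(\varepsilon,F)$ has $G(\Omega^c)\le\varepsilon^p$, and has on $\Omega$ a density with respect to $F$ within uniform distance $\varepsilon^p$ of $V$.

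The family is *smooth* if it is $p$-smooth for every $p$.

By a *compact exponential model* we mean $\{P_\vartheta:\vartheta\in E\}$, where $E$ is any compact subset of the interior of the natural parameter space of a minimal $d$-dimensional exponential family.

**Proposition 1.** *The following statements hold, and remain true for all subfamilies.*

1. *Compact exponential models are smooth.*
2. *The mixtures of $N(\mu,1)$ over $\mu\in[-1,1]$ form a smooth family.*
3. *A family of densities on $[0,1]^d$, bounded away from zero and bounded in $C^s$, is $p$-smooth if the integer $s$ exceeds $p^2d$.*

**Definition 2.2** (Multipoint modulus). For $F$, finitely many $G_i$, and real weights $c_i$, let
$$Q_\varepsilon=\sum_{i,j}c_ic_j\left[\exp\left\{\frac{H^2(F,G_i)+H^2(F,G_j)-H^2(G_i,G_j)}{2\varepsilon^2}\right\}-1\right].$$
The *multipoint modulus* is
$$b(\varepsilon,\lambda)=\sup\Big\{\sum_ic_i\big(T(G_i)-T(F)\big):\ F\in\mathbf F,\ G_i\in N(\varepsilon,F),\ \sum_i|c_i|\le1,\ Q_\varepsilon\le\lambda^2\Big\}.$$

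**Note.** Let $b(\varepsilon)=\sup\{|T(G)-T(F)|:H(F,G)\le\varepsilon\}$ be the modulus of [16], maximized over its center. Taking a single $G_i$ shows that, for $\lambda\le1$,
$$b(\lambda\varepsilon/2)\le b(\varepsilon,\lambda)\le b(\varepsilon).\tag{2.1}$$

### 2.1. Bounds at a given sample size

The trade-off is summarized by
$$R_n(\lambda)=\inf_U\{\operatorname{bias}(U)+\lambda\operatorname{sd}(U)\}.$$
At $\lambda=1$ this is comparable to the minimax root mean square error. A small $\lambda$ asks for a bias much smaller than the standard deviation.

**Theorem 1.** *Let $0<\eta<1/4$ and $K\ge1$. There is $p=p(\eta,K)$ with the following property. If $\mathbf F$ is $p$-smooth, then for all $n\ge n_0(\mathbf F,\eta,K)$, all $T:\mathbf F\to[-1,1]$ and all $\lambda\in[n^{-K},1]$,*
$$\tfrac12\,b(n^{-1/2-\eta},\lambda)\ \le\ R_n(\lambda)\ \le\ 3\,b(n^{-1/2+\eta},\lambda)+n^{-K}.$$

The upper bound is achieved by a preliminary estimate followed by a polynomial correction whose degree depends only on $\eta$ and $K$.

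### 2.2. Asymptotic property

**Definition 2.3** (Attainable pair). A pair $(\alpha,\beta)\in(0,\infty)\times\mathbf R$ is *attainable* if there are estimators $U_n$ with $\operatorname{bias}(U_n)\le n^{-\alpha+o(1)}$ and $\operatorname{sd}(U_n)\le n^{-\beta+o(1)}$.

Negative $\beta$ allows the variance to grow. Let $d_\varepsilon(F,G)\le\infty$ be the least number of steps of Hellinger length at most $\varepsilon$ that lead from $F$ to $G$ within $\mathbf F$.

**Theorem 2.** *Let $\mathbf F$ be smooth.*

(a) *A pair with $\beta\le\alpha$ is attainable if and only if $b(\varepsilon,\varepsilon^{2(\alpha-\beta)})\le\varepsilon^{2\alpha-o(1)}$ as $\varepsilon\to0$.*

(b) *A pair with $\beta>\alpha$ is attainable if and only if, uniformly in $F,G\in\mathbf F$,*
$$|T(F)-T(G)|\le\varepsilon^{-o(1)}\{\varepsilon^{2\alpha}+\varepsilon^{2\beta}d_\varepsilon(F,G)\}.$$

**Corollary 1.** *If a bijection between two smooth families preserves Hellinger distances and the values of the functional, the two problems have the same attainable pairs.*

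Smoothness cannot be dropped here (Example 3).

The next theorem says which trade-offs exist. Call a set $\mathcal A\subset(0,\infty)\times\mathbf R$ a *trade-off region* if it is closed in this half-plane and, together with any $(\alpha,\beta)$, contains

- every $(\alpha',\beta')$ with $0<\alpha'\le\alpha$ and $\beta'\le\beta$;
- every $(t\alpha,\ t\beta+(1-t)/2)$ with $0<t\le1$.

**Theorem 3.** *In every estimation problem, smooth or not, the attainable pairs form a trade-off region. Conversely, for every trade-off region $\mathcal A$ there are a compact $E\subset\mathbf R^2$ and a continuous functional on $\{N(x,I):x\in E\}$ whose attainable pairs with $\beta\le\alpha$ are exactly those of $\mathcal A$.*

The second property in the definition comes from averaging over subsamples. So in the range $\beta\le\alpha$, averaging is the only nontrivial law that all problems obey. In particular, trade-off curves can have jumps and curved pieces.

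## 3. Finite-dimensional problems

The bounds in [8] and [16] come from a hardest two-point subproblem. In a compact exponential model, a hardest subproblem of bounded size plays this role for the whole trade-off. Write $R_n(\lambda;\mathbf S)$ when the family is restricted to $\mathbf S$.

**Theorem 4.** *Let $0<\eta<1/4$ and $K\ge1$. There is $k_0=k_0(d,\eta,K)$ such that, in every compact exponential model in dimension $d$, for all large $n$, all $T:\mathbf F\to[-1,1]$ and all $\lambda\in[n^{-K},1]$,*
$$R_n(\lambda)\le6\sup_{\mathbf S\subset\mathbf F,\ |\mathbf S|\le k_0}R_{\lfloor n^{1-\eta}\rfloor}(\lambda;\mathbf S)+n^{-K}.$$

Now suppose that the graph $\{(\vartheta,T(P_\vartheta)):\vartheta\in E\}$ is compact and semianalytic. This holds whenever $E$ and $T$ are semialgebraic in the natural or the mean parameter and $T$ is continuous. Latent class models and Gaussian factor models are examples, once they are restricted to compact semialgebraic sets of positive probabilities or nonsingular covariances. Call $T$ *locally analytic* if, near each point of $E$, it is the restriction of a real analytic function of $\vartheta\in\mathbf R^d$.

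**Theorem 5.** *Consider a compact exponential model and a functional with compact semianalytic graph.*

(a) *If $T$ is locally analytic, there are estimators with $\operatorname{sd}(U_n)=O(n^{-1/2})$ and $\operatorname{bias}(U_n)=O(e^{-cn})$ for some $c>0$.*

(b) *Otherwise, for every $C$ there is $\alpha<\infty$ such that, for all large $n$, $\operatorname{sd}(U)\le n^C$ implies $\operatorname{bias}(U)\ge n^{-\alpha}$.*

**Note.** Case (b) can occur without any singular point in the sense of [16]. For $N((t^2,t^5),I)$ with $0\le t\le1$, the functional $t^3$ is Lipschitz for $H$. It is not locally analytic, since no power series in $t^2$ and $t^5$ contains $t^3$.

## 4. Discussion

Theorems 1 and 2 do not resolve logarithmic factors, and they do not decide exact unbiasedness at a fixed $n$. For classes with finitely many derivatives, Theorem 1 holds only at a precision $(\eta,K)$ that improves with the number of derivatives. It does not give exact exponents for a fixed Hölder class.

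### 4.1. Examples on singular problems

Let $\mathbf F_k$ consist of the mixtures $\sum_{i=1}^kw_iN(\mu_i,1)$ with $\mu_i\in[-1,1]$ and $w_i\ge w_0$. Here $k\ge2$, $0<w_0<1/k$, and the means may coincide.

**Example 1** (Largest mean). For $T=\max_i\mu_i$ on $\mathbf F_k$, a pair with $\beta\le\alpha$ is attainable if and only if
$$\alpha\le\frac1{4k-2}.$$
This is the minimax exponent for the mixing distribution ([11], [22]). No polynomial increase in variance lowers the bias below that rate by a power of $n$.

**Example 2** (Midpoint). For $T=(\mu_1+\mu_2)/2$ on $\mathbf F_2$, a pair with $\beta\le\alpha$ is attainable if and only if
$$\beta\le\tfrac12-2\alpha\qquad\text{and}\qquad\alpha\le\tfrac14 .$$
The first constraint comes from two distributions, and the second from arbitrarily many.

**Example 3** (Need for smoothness). Consider Bernoulli distributions with success probability $\sin^2t$. Their Hellinger distances depend only on differences in $t$. So estimating $\sin t$ on $[0,\frac12]$ is isometric to estimating $\sin(t-\frac12)$ on $[\frac12,1]$. In the second problem the bias can be exponentially small, by Theorem 5. In the first, the functional is the square root of the success probability, and every mean function is a polynomial of degree at most $n$. Bernstein's theorem on the approximation of $|x|$ forces a bias of at least $c/n$.

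### 4.2. Relation to other works

Doss and Sethuraman [9] showed, under conditions on the likelihood ratios, that variance diverges as bias is removed when no unbiased estimator exists. Hirano and Porter [12] showed that nondifferentiability prevents local asymptotic unbiasedness. Low [17] found the exact trade-off for linear functionals on convex sets in Gaussian models.

The closest general work is that of Derumigny and Schmidt-Hieber [7], who derive lower bounds from several distributions at once. The matrix in Definition 2.2 is an exponential form of their Hellinger affinity matrix for $\varepsilon^{-2}$ observations. Their Hellinger inequality uses the largest eigenvalue of that matrix. Theorem 1 uses the whole quadratic form and has a matching upper bound.

Several tools below are borrowed. Duality for unbiased estimation goes back to Barankin [1], and Polyanskiy and Wu [19] develop it for linear functionals on convex families. The pairing of moment matching with polynomial approximation is from [15] and [5]. Polynomial corrections to a preliminary estimate appear in [20] and [6]; see [14] for bias reduction for smooth functionals. Averaging as a source of bias bounds is used in [13].

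The new step is to pass, with bounded degree, between moments of densities and moments of their square roots. This reduces the problem to pairwise distances. Gaussian approximation with drift $\sqrt f$ [18] suggests such a reduction for bounded risks, but its error is too large to preserve a bias of order $n^{-K}$.

Theorem 4 was suggested by Fefferman's finiteness principle for Whitney extension [10], though its proof is elementary. Lemma 3 is a known fact of real analytic geometry, going back to Malgrange and Gabrielov (see [3]).

## 5. Proofs

Norms of vectors and tensors are Hilbert norms. Given $F$, put $z(G)=\sqrt{dG}-\sqrt{dF}$, an element of $L^2$ of any measure dominating the finitely many distributions under discussion. Write $z_i=z(G_i)$. The exponent in Definition 2.2 equals $\langle z_i,z_j\rangle/\varepsilon^2$, so
$$Q_\varepsilon=\sum_{j\ge1}\frac{|\sum_ic_iz_i^{\otimes j}|^2}{j!\,\varepsilon^{2j}}.\tag{5.1}$$
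Hence $b$ is nondecreasing in both arguments. Dividing the weights by $t$ gives $b(\varepsilon,t\lambda)\le t\,b(\varepsilon,\lambda)$ for $t\ge1$.

We also use the following bound for an estimator based on $n$ observations:
$$\sqrt n\,H(F,G)\le\tfrac14\quad\Longrightarrow\quad|E_FU-E_GU|\le4\operatorname{sd}(U).\tag{5.2}$$
Indeed, $F^n$ and $G^n$ differ by at most $1/4$ on every event. By Chebyshev's inequality, the events that $U$ is within $2\operatorname{sd}(U)$ of $E_FU$ and of $E_GU$ must then intersect.

**Local coordinates.** Apply Definition 2.1 at $F$ with a small radius $r$. Put $L=r^{-1/p}$ and $P=F(\cdot\mid\Omega)$. By (a), the squares of any $L^2(P)$-orthonormal system in $V$ sum to at most $L^2$ at each point. So $V$ has an orthonormal basis $1,\varphi_1,\dots,\varphi_D$ with $D\le L^2$. The vector $\varphi=(\varphi_l)$, set to zero off $\Omega$, satisfies $|\varphi|\le L$.

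For $G\in N(r,F)$ define $\theta(G)=E_G\varphi$. Then $\theta(F)=0$ and $|\theta(G)|\le2Lr$. Thus $|\theta\cdot\varphi|\le1/2$ for small $r$, and $P_\theta=(1+\theta\cdot\varphi)P$ is a probability measure.

The projection of $dG/dP$ on $V$ is $G(\Omega)+\theta\cdot\varphi$. By (b) and (a), it is within $(L+1)r^p$ of $dG/dP$, uniformly on $\Omega$. Therefore
$$\|G-P_{\theta(G)}\|_1\le4Lr^p.\tag{5.3}$$

Fix integers $m,M\ge2$, and let $p\ge2M$. The symbols $\lesssim$ and $O^*$ hide factors $CL^C$, where $C$ depends only on $m$ and $M$.

**Lemma 1.** *Let $G_i\in N(r,F)$, $\sum|c_i|\le1$, $r\le s\le1$ and $\lambda\ge r^{M-1}$. Let $(u,v)$ be either $(\theta,z)$ or $(z,\theta)$. If $|\sum c_iu_i^{\otimes j}|\lesssim\lambda s^j$ for $1\le j\le mM$, then $|\sum c_iv_i^{\otimes j}|\lesssim\lambda s^j$ for $1\le j\le m$.*

*Proof.* We first show that, in both cases,
$$v=\sum_{l=1}^M\Lambda_lu^{\otimes l}+O^*(r^M)\tag{5.4}$$
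for linear operators $\Lambda_l$ of norm $\lesssim1$.

By (5.3) and the binomial series,
$$z=\sum_{l=1}^M\binom{1/2}{l}(\theta\cdot\varphi)^l\sqrt{dP}+O^*(r^M).$$
This is (5.4) for $v=z$. It also shows that $z$ is within $O^*(r^M)$ of a fixed subspace of dimension at most $(D+1)^M$. Let $\Pi$ be the projection on that subspace.

In the other direction, we have exactly
$$\theta_l=2\langle\varphi_l\sqrt{dF},z\rangle+\langle\varphi_lz,z\rangle .$$
Replacing multiplication by $\varphi_l$ in the last term with $\Pi\varphi_l\Pi$ costs $O^*(r^M)$. The new operator has Hilbert–Schmidt norm at most $L(D+1)^{M/2}\lesssim1$. Since $D\le L^2$, this proves (5.4) for $v=\theta$.

Let $\tilde v$ be the sum in (5.4). Both $|v|$ and $|\tilde v|$ are $\lesssim r$, so
$$|v^{\otimes j}-\tilde v^{\otimes j}|\lesssim r^{j-1+M}\le\lambda s^j.$$
Finally, $\tilde v^{\otimes j}$ is a sum of at most $M^j$ linear images, by operators of norm $\lesssim1$, of tensors $u^{\otimes l}$ with $j\le l\le jM$. Apply the hypothesis and use $s^l\le s^j$. □

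**Lemma 2.** *If $\mathbf F$ is $p$-smooth and $r$ is small, there is an estimator $\hat F$, taking finitely many values in $\mathbf F$, such that*
$$\sup_GP_G\{H(\hat F,G)>r\}\le\exp(Cr^{-3/p}-cnr^2).$$
*Here $c>0$ is universal, and $C$ depends on $\mathbf F$ and $p$.*

*Proof.* In the coordinates at radius $\rho$, (5.3) gives $H(G,G')\le|\theta(G)-\theta(G')|+o(\rho)$. So $N(\rho,F)$ is covered by $(17L)^D=\exp O(\rho^{-3/p})$ balls of radius $\rho/2$ centered in $\mathbf F$. Starting from a finite cover and halving repeatedly, we obtain an $r/5$-net of size $\exp O(r^{-3/p})$.

For any $F_0,F_1$ there is a test whose error probability is at most $\exp\{-c'nH^2(F_0,F_1)\}$ whenever the true distribution is within $H(F_0,F_1)/4$ of one of them [4]. Run these tests for all pairs of net points at distance at least $4r/5$. Let $\hat F$ be a point that wins all its tests, or any net point if there is none. Outside an event of the stated probability, the net point nearest to $G$ wins all its tests. Then $\hat F$ is within $4r/5$ of that point. □

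**Proof of Theorem 1.** Take $M\ge4K+2$ and $m\ge4(K+1)/\eta$. All radii $r$ below lie in $[n^{-1},n^{-1/4}]$, so $r^{M-1}\le\lambda$. Take $p$ so large that, for large $n$, every hidden factor is at most $n^{\eta/10}$ and $4nLr^p\le n^{-3K-3}$.

*Lower bound.* Let $r=\varepsilon=n^{-1/2-\eta}$, and let $F,G_i,c_i$ satisfy the constraints defining $b(\varepsilon,\lambda)$. By (5.1) and Lemma 1,
$$\Big|\sum c_i\theta_i^{\otimes j}\Big|\lesssim\lambda\varepsilon^j\qquad(j\le m).$$
For larger $j$, the same norm is at most $(2L\varepsilon)^j$.

Put $\ell_i=dP_{\theta_i}^n/dP^n$. Then $E_P\ell_i\ell_{i'}=(1+\theta_i\cdot\theta_{i'})^n$, and hence
$$E_P\Big(\sum c_i(\ell_i-1)\Big)^2=\sum_{j\ge1}\binom nj\Big|\sum c_i\theta_i^{\otimes j}\Big|^2=o(\lambda^2).\tag{5.5}$$

Let $\operatorname{sd}(U)<\sigma<\infty$ and $W=(U-E_FU)/\sigma$. By (5.2), $E_GW^2\le17$ on $N(\varepsilon,F)$. Truncating $W$ at $\pm n^{K+1}$ therefore changes each of these means by $o(\lambda)$. By (5.3), replacing $G^n$ with $P^n_{\theta(G)}$ changes the mean of the truncated variable by $o(\lambda)$, and its second moment under $P^n$ is at most 2.

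The Cauchy–Schwarz inequality and (5.5) now give $\sum c_i(E_{G_i}W-E_FW)=o(\lambda)$. Consequently
$$\sum c_i\big(T(G_i)-T(F)\big)\le2\operatorname{bias}(U)+\lambda\sigma$$
for large $n$. Let $\sigma\downarrow\operatorname{sd}(U)$ to obtain the lower bound. The required size of $n$ depends only on $\eta$, $K$ and the threshold for $\varepsilon$ in Definition 2.1. It is thus the same for all subfamilies.

*Upper bound.* Put
$$r=n^{-1/2+\eta/3},\qquad s=n^{-1/2+2\eta/3},\qquad\varepsilon=n^{-1/2+\eta},$$
and write $b=b(\varepsilon,\lambda)\le2$ and $J=mM$. Fix $F$ and use the coordinates at radius $r$.

Suppose that $G_i\in N(r,F)$, $\sum|c_i|\le1$, and $|\sum c_i\theta_i^{\otimes j}|\le\lambda s^j$ for $j\le J$. By Lemma 1 and (5.1),
$$Q_\varepsilon^{1/2}\le O^*(\lambda s/\varepsilon)+\sum_{j>m}(r/\varepsilon)^j\le\lambda .$$
By homogeneity, all finitely supported weights on $N(r,F)$ therefore satisfy
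$$\sum c_i\big(T(G_i)-T(F)\big)\le b\,\max\Big\{\sum|c_i|,\ \max_{j\le J}\frac{|\sum c_i\theta_i^{\otimes j}|}{\lambda s^j}\Big\}.$$
The Hahn–Banach theorem gives tensors $A_j$ and a function $e$ on $N(r,F)$ such that
$$T(G)=T(F)+\sum_{j=1}^J\langle A_j,\theta(G)^{\otimes j}\rangle+e(G),\qquad\sup|e|+\lambda\sum_js^j|A_j|\le b.\tag{5.6}$$

Split the sample into $J+1$ equal blocks, discarding any remainder. Compute $\hat F$ of Lemma 2 from one block, and take $\varphi$ and $A_j$ for $F=\hat F$. Let $Y_1,\dots,Y_J$ be the averages of $\varphi$ over the other blocks, and set
$$U=T(\hat F)+\sum_{j=1}^J\langle A_j,Y_1\otimes\dots\otimes Y_j\rangle .$$

Condition on a value of $\hat F$ within $r$ of the true $G$. By (5.6), the conditional bias is at most $b$. Also $E|Y_l|^2\lesssim r^2$, so $E|Y_l|^2\le s^2/16$. The conditional standard deviation is thus at most $\sum|A_j|(s/4)^j\le b/(4\lambda)$. The conditional root mean square error is at most $b+b/(4\lambda)$.

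The other values of $\hat F$ have total probability at most $\exp(-n^{\eta/2})$, and $|U|$ is always bounded by a fixed power of $n$. Hence $\operatorname{bias}(U)+\lambda\operatorname{sd}(U)\le3b+n^{-K}$. □

**Proof of Theorem 2.** A diagonal argument shows that the set of attainable pairs is closed.

(a) The pair is attainable exactly when $R_n(n^{\beta-\alpha})\le n^{-\alpha+o(1)}$. Apply Theorem 1 with $K>\max(1,\alpha,\alpha-\beta)$. For $\varepsilon=n^{-1/2\pm\eta}$, the numbers $n^{\beta-\alpha}$ and $n^{-\alpha}$ differ from $\varepsilon^{2(\alpha-\beta)}$ and $\varepsilon^{2\alpha}$ by factors $n^{O(\eta)}$. Use the properties of $b$ noted after (5.1), and let $\eta\to0$.

(b) For necessity, take $n=\lfloor(4\varepsilon)^{-2}\rfloor$ and apply (5.2) along a chain from $F$ to $G$.

For sufficiency, write the hypothesis as $|T(F)-T(G)|\le B+\tau d_\varepsilon(F,G)$, and put
$$T'(F)=\inf_G\{T(G)+\tau d_\varepsilon(F,G)\}.$$
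Then $|T'|\le1$ and $|T'-T|\le B$. Moreover, $T'$ changes by at most $\tau$ over a step of length $\varepsilon$. Use the estimator $T'(\hat F)$, with $r=\varepsilon=n^{-1/2+\eta}$ in Lemma 2, and let $\eta\to0$. □

**Proof of Theorem 3.** Closedness was noted above, and monotonicity is clear. For the last property, average an estimator over disjoint blocks of size $\lceil n^t\rceil$.

For the converse, list the rational pairs $(\alpha_i,\beta_i)\notin\mathcal A$ with $\alpha_i>0$ and $\beta_i\le\alpha_i$. We form one cluster for each $i$ and each integer $j\ge\max(i,\alpha_i^{-2},40)$. Number the clusters $\nu=1,2,\dots$ in order of increasing $j$, so that $\nu\le j^2$. Put
$$\delta=2^{-j},\qquad a=\delta^{2\alpha_i},\qquad\kappa=a\,\delta^{1-2\beta_i}\le\delta .$$
The cluster consists of the points
$$x_l=\big(\nu^{-1}+l\delta,\ (-1)^l\kappa\big),\qquad T(x_l)=(-1)^la,\qquad0\le l\le j.$$
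Let $E$ consist of all clusters and the origin, where $T=0$. Each cluster is at distance at least $1/(4j^4)$ from the rest of $E$, and $a\le4^{-\sqrt j}$. So $E$ is compact and $T$ is continuous.

*Pairs outside $\mathcal A$.* If $\beta\le\alpha$ and $(\alpha,\beta)\notin\mathcal A$, some listed pair has $\alpha_i<\alpha$ and $\beta_i<\beta$. In its clusters take
$$n=\lfloor\delta^{-2/(1+2\eta)}\rfloor,\qquad c_l=(-1)^l2^{-m}\binom ml\quad(0\le l\le m),$$
and put $h_l=x_l-x_0$. Since $\sum c_l=0$, the Cauchy–Schwarz inequality under $x_0$ gives
$$a\le\operatorname{bias}(U)+\operatorname{sd}(U)\Big\{\sum_{q\ge1}\frac{n^q}{q!}\Big|\sum_lc_lh_l^{\otimes q}\Big|^2\Big\}^{1/2}.$$
The weights annihilate polynomials in $l$ of degree below $m$. So the inner norm is $O(\kappa\delta^{q-1})$ for $q<m$, and it is at most $(C\delta)^q$ for all $q$. For large fixed $m$, the square root is $O(\sqrt n\kappa)$.

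If $(\alpha,\beta)$ were attainable, division by $a$ would give
$$1\le n^{-\alpha+(1+2\eta)\alpha_i+o(1)}+n^{-\beta+(1+2\eta)\beta_i-\eta+o(1)}.$$
This is false for small $\eta$ and large $j$.

*Pairs in $\mathcal A$.* Put $\sigma=n^{-1/2}\log n$. Let $\hat x$ be a point of $E$ nearest to the mean of half the sample. Let $\bar Y$ be the mean second coordinate of the other half. With $a,\delta,\kappa$ taken from the cluster of $\hat x$, report

- $0$, if $\hat x=0$ or $a\le\sigma^{2\alpha}$;
- otherwise $T(\hat x)$, if $\delta\ge\sigma$;
- otherwise $(a/\kappa)\bar Y$.

In the third case $\delta=\sigma^{1/t}$ with $t<1$ and $t\alpha>\alpha_i$. Since $(t\alpha,t\beta+(1-t)/2)\in\mathcal A$, we must have $\beta_i>t\beta+(1-t)/2$. Hence
$$a/\kappa=\delta^{2\beta_i-1}\le\sigma^{2\beta-1}.$$

The event $|\hat x-x|\ge\sigma$ has probability smaller than every power of $n$, so it may be ignored. A cluster with $a>\sigma^{2\alpha}$ has $j=O(\log^2n)$. Off that event, such a cluster contains both $x$ and $\hat x$ or neither. Thus the first rule has bias at most $\sigma^{2\alpha}$ and the second is exact. The third is unbiased, with standard deviation at most $n^{-\beta+o(1)}$. □

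**Proof of Proposition 1.** Total boundedness is standard in each case, and the definition passes to subfamilies. Put $\ell=\log(1/\varepsilon)$.

1. Let $S$ be the sufficient statistic. On $E$ we have $H(P_\vartheta,P_{\vartheta'})\ge c|\vartheta-\vartheta'|$. Take $\Omega=\{|S|\le\ell^2\}$, less a null set, and let $V$ be the polynomials in $S$ of degree at most $2p$. Exponential tails and the Taylor expansion of the likelihood ratio give (b). A fixed basis of these polynomials, modulo null functions, has a uniformly nonsingular Gram matrix on $\Omega$ and is bounded there by a power of $\ell$. This gives (a).

2. Let $\gamma=N(0,1)$, $R=2\sqrt{p\ell}$ and $\Omega=[-R,R]$. Let $\xi_j$ be the moments of the mixing distribution and $\mathrm{He}_j$ the Hermite polynomials. Then $dG/d\gamma=\sum\xi_j\mathrm{He}_j/j!$, and this lies between $e^{-R-1}$ and $e^R$ on $\Omega$. Cauchy's estimate gives
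$$|\mathrm{He}_j|/j!\le\rho^{-j}e^{\rho R+\rho^2/2}\quad\text{on }\Omega,\text{ for every }\rho>0.$$
Taking $\rho=\ell^{1/4}$ shows that the partial sum $q_G$ of degree $J=\lceil8p\ell/\log\ell\rceil$ has error $\varepsilon^{2p-o(1)}$. So $V=\{q/q_F:\deg q\le J\}$ satisfies (b). Taking $\rho=\sqrt J$ gives $\sup_\Omega|q|\le e^{o(\ell)}\|q\|_{L^2(\gamma)}$. Gaussian hypercontractivity, $\|q\|_4\le3^{J/2}\|q\|_2$, shows that $\Omega$ carries at least half of $\int q^2d\gamma$. This gives (a).

3. Let $\Omega$ be the cube, and let $V$ be the piecewise polynomials of degree below $s$ on a grid of mesh $h\asymp\varepsilon^{1/(pd)}$. The constant in (a) is $O(h^{-d/2})$, and the error in (b) is $O(h^s)$. □

**Proof of Theorem 4.** Put $\eta'=\eta/6$, $\varepsilon=n^{-1/2+\eta'}$ and $\varepsilon'=n^{\eta'}\varepsilon$. Choose $m$ and $M$ for $(\eta',K)$ as in the proof of Theorem 1. Let $F=P_{\vartheta_0}$, $G_i$ and $c_i$ satisfy the constraints defining $b(\varepsilon,\lambda)$.

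The map $\vartheta\mapsto\sqrt{dP_\vartheta}\in L^2$ is infinitely differentiable. So, up to $O(\varepsilon^{M+1})$, $z$ is a polynomial of degree at most $M$ in $\vartheta-\vartheta_0$ with no constant term.

By Carathéodory's theorem, there are weights $c_i'$ with $\sum|c_i'|\le1$, at most $\binom{mM+d}{d}+1$ of them nonzero, that give the same weighted sums as the $c_i$ for $T-T(F)$ and for all monomials in $\vartheta-\vartheta_0$ of degrees $1$ to $mM$. Hence $|\sum c_i'z_i^{\otimes j}|=O(\lambda\varepsilon^j)$ for $j\le m$. By (5.1), the new weights satisfy $Q_{\varepsilon'}\le\lambda^2$.

It follows that $b(\varepsilon,\lambda)$ is at most the supremum of $b(\varepsilon',\lambda)$ over subfamilies of size at most $k_0=\binom{mM+d}{d}+2$. For $n'=\lfloor n^{1-\eta}\rfloor$ we have $\varepsilon'\le n'^{-1/2-\eta'}$ and $\lambda\ge n'^{-2K}$. Apply the upper bound of Theorem 1 to $\mathbf F$, and its lower bound at $n'$ to each subfamily. □

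**Lemma 3.** *Let $\Gamma\ni0$ be a semianalytic germ. Suppose that a formal power series $f$ vanishes along every analytic arc in $\Gamma$ issuing from $0$. Then $f$ lies in the ideal of $\mathbf R[[x]]$ generated by the convergent series that vanish on $\Gamma$.*

*Proof.* We use curve selection, the Łojasiewicz inequality and three further standard facts ([2], [21]):

- the dimension of a semianalytic germ equals the Krull dimension of its ring of analytic functions;
- a prime ideal of $\mathbf R\{x\}$ generates a prime ideal of $\mathbf R[[x]]$;
- extension to $\mathbf R[[x]]$ commutes with finite intersections of ideals.

Each minimal prime of the ideal of $\Gamma$ is the ideal of the part of $\Gamma$ lying in its zero set. So we may assume that the ideal $\mathfrak p$ of $\Gamma$ is prime. Let $q=\dim\Gamma$. The case $q=0$ is trivial.

After a linear change of coordinates, $\mathbf R\{x\}/\mathfrak p$ is finite over $\mathbf R\{x_1,\dots,x_q\}$, and the same holds for the completions. Suppose $f\notin\mathfrak p\mathbf R[[x]]$. The constant term of its integral equation of least degree is then a nonzero $h\in\mathbf R[[x_1,\dots,x_q]]$ that vanishes along all arcs in $\Gamma$ from $0$.

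The projection of $\Gamma$ to $\mathbf R^q$ is finite-to-one, so the interior of its image accumulates at $0$. Choose an analytic arc $\zeta(t)$ from $0$ that lies in this interior for $t>0$. For a large integer $N$ and every $v\in\mathbf R^q$, the arc $\zeta(t)+t^Nv$ stays in the image for small $t>0$. After reparametrization it lifts to an analytic arc in $\Gamma$.

Thus $h(\zeta(t)+t^Nv)=0$ formally for all $v$. Expanding in $v$, all derivatives of $h$ vanish along $\zeta$. So $h=0$, a contradiction. □

**Proof of Theorem 5.** (a) Use the mean parameter $\mu$, which is an analytic change of coordinates. By compactness there are $\rho,C>0$ such that, about every model point $\mu_0$,
$$T(\mu)=\sum_j\langle A_j,(\mu-\mu_0)^{\otimes j}\rangle,\qquad|A_j|\le C(10\rho)^{-j},$$
for model points with $|\mu-\mu_0|\le2\rho$. Use half the sample to choose $\mu_0$ from a finite $\rho$-net, so that $|\mu-\mu_0|\le2\rho$ except with probability $O(e^{-c_1n})$.

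For each $1\le j\le\kappa n$, split the other half into $j$ blocks. Estimate the $j$th term without bias, using the tensor product of the block means of $S-\mu_0$. Each block mean has total variance $v\le C'j/n$, and $v\le\rho^2$ if $\kappa$ is small.

When $|\mu-\mu_0|\le2\rho$, the $j$th estimate has variance at most $|A_j|^2jv(5\rho^2)^{j-1}$. These standard deviations sum to $O(n^{-1/2})$, and the omitted terms sum to $O(5^{-\kappa n})$. For any other choice of $\mu_0$, the conditional second moment is $O(C_1^{\kappa n})$, with $C_1$ independent of $\kappa$. Taking $\kappa$ small proves (a).

(b) Suppose the conclusion fails. Then, along a subsequence, there are estimators with $\operatorname{sd}(U_n)\le n^C$ and with bias smaller than every power of $n$. We may assume $C\ge0$.

Fix $\vartheta_0\in E$. By the Cauchy–Schwarz inequality,
$$g_n(\vartheta)=E_{\vartheta_0}\big[U_n\,dP^n_\vartheta/dP^n_{\vartheta_0}\big]$$
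is holomorphic and $O(n^C)$ on the complex ball $|\vartheta-\vartheta_0|\le n^{-1/2}$.

Let $(\zeta(t),\tau(t))$, $t\ge0$, be an analytic arc in the graph with $\zeta(0)=\vartheta_0$. The function $\tau-g_n\circ\zeta$ is holomorphic and $O(n^C)$ for $|t|\le cn^{-1/2}$. On $[0,1/n]$ it is smaller than every power of $n$. Its Taylor polynomial of degree $l$ is therefore $O(n^{C-l/2})$ on that interval, and its coefficient of $t^j$ is $O(n^{j+C-l/2})$. Since $l$ is arbitrary, every Taylor coefficient tends to zero.

Now consider the equations $g\circ\zeta=\tau$, over all such arcs, for a formal series $g$ at $\vartheta_0$. Comparing coefficients gives linear equations, each in finitely many coefficients of $g$. The $g_n$ solve every finite subsystem in the limit. The range of a finite matrix is closed, so every finite subsystem has a solution. By linear algebra, the whole system has a solution $g$.

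Apply Lemma 3 to $y-g(\vartheta)$ on the graph. This series has $y$-derivative 1. So some convergent series that vanishes on the graph has nonzero $y$-derivative at the point over $\vartheta_0$. Since the graph is compact, $T$ is continuous. The implicit function theorem now extends $T$ analytically near $\vartheta_0$. Hence $T$ is locally analytic. □

**Proof for Examples 1 and 2.** For mixing distributions $\nu_u$ on $[-1,1]$, let $F_{t,u}$ be the mixture obtained after multiplying the atoms by $t\in[0,1]$. The map $t\mapsto\sqrt{dF_{t,u}}\in L^2$ has uniformly bounded derivatives of each order. Its $j$th Taylor coefficient at zero is a polynomial in the moments $\xi_l$ of $\nu_u$, homogeneous of degree $j$ when $\xi_l$ has weight $l$.

*Largest mean.* Let $\mathsf J$ be the $k\times k$ Jacobi matrix of the uniform distribution on $k$ distinct points of $(-1,1)$. Let $\nu_u$ be the spectral measure at $e_1$ of $\mathsf J+ue_ke_k^{\mathsf T}$. For small $|u|$ this is an allowed mixing distribution. Its $j$th moment is a polynomial in $u$ of degree at most $j$, and is constant for $j\le2k-2$.

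The largest atom $\omega(u)$ is analytic on $\mathbf R$. It is bounded as $u\to-\infty$ and unbounded as $u\to\infty$. So it is not a polynomial on any interval. We can therefore fix small $u_i$ and weights with $\sum|c_i|=1$ such that
$$\sum c_iu_i^l=0\quad(1\le l\le mM),\qquad\sum c_i\big(\omega(u_i)-\omega(0)\big)>0.$$

Take $F=F_{t,0}$ and $G_i=F_{t,u_i}$, with $t^{2k-1}=\varepsilon^{1+\eta}$. Then $|z|=O(\varepsilon^{1+\eta})$. Up to $O(t^{M+1})$, $z$ is a polynomial in $u$ of degree at most $M$ with no constant term. By (5.1),
$$Q_\varepsilon^{1/2}=O(t^{M+1}/\varepsilon+\varepsilon^{\eta m}).$$
Taking $m$ and $M$ large gives $b(\varepsilon,\varepsilon^K)\ge ct$ for any prescribed $K$. Theorem 2 then yields $\alpha\le1/(4k-2)$.

Conversely, the moments $\xi_j=E\,\mathrm{He}_j(X)$ are Lipschitz for $H$. Two $k$-atomic distributions on $[-1,1]$ whose first $2k-1$ moments differ by at most $\delta$ have Wasserstein distance $W_1=O(\delta^{1/(2k-1)})$ [22]. Their largest atoms differ by at most $W_1/w_0$. So $b(\varepsilon)=O(\varepsilon^{1/(2k-1)})$, and (2.1) with Theorem 2 completes Example 1.

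*Midpoint.* Fix an allowed two-atom distribution with mean zero and unequal weights. Its midpoint is nonzero. It shares two moments with its mirror image. After scaling by $t$, the two mixtures are at distance $O(t^3)$, while their midpoints differ by $ct$. By (2.1), $b(\varepsilon,\lambda)\ge c(\lambda\varepsilon)^{1/3}$. This forces $\beta\le\frac12-2\alpha$.

Next let $\nu_u$ be the same distribution scaled by $u\in[0,1]$. Then $|z|=O(t^2)$, and the expansion of $z$ contains only the powers $u^2,u^3,\dots$, while $T$ is proportional to $tu$. Repeat the argument for the largest mean with $t^2=\varepsilon^{1+\eta}$, using weights that annihilate $u^2,\dots,u^{mM}$ but not $u$. This forces $\alpha\le1/4$.

For attainability, let $\kappa_2$ and $\kappa_3$ be the central moments of the mixing distribution. Then $T=\xi_1+\kappa_3/(2\kappa_2)$, with $0/0=0$, and $|\kappa_3|\le C\kappa_2^{3/2}$. Let $\alpha<1/4$ and $t=\varepsilon^{2\alpha}$. Take a smooth $\chi$ equal to 0 below 1 and to 1 above 2, and put
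$$g=\xi_1+\frac{\kappa_3}{2\kappa_2}\,\chi(\kappa_2/t^2).$$
Then $|g-T|=O(t)$. As a function of $\xi=(\xi_1,\xi_2,\xi_3)$, $g$ has $j$th derivatives $O(t^{-2j})$ within distance $t^2$ of the model.

By (5.3) and the Cauchy–Schwarz inequality, $\xi(G)-\xi(F)$ is a bounded linear function of $\theta(G)$ up to $O^*(\varepsilon^M)$. Take $\lambda=\varepsilon^{2(\alpha-\beta)}$. Lemma 1, with $p$ arbitrarily large, and Taylor's formula give
$$b(\varepsilon,\lambda)\le Ct+\lambda\varepsilon^{1-o(1)}t^{-2}+O\big((\varepsilon/t^2)^{m+1}\big).$$
For large $m$, this is at most $\varepsilon^{2\alpha-o(1)}$ when $\beta\le\frac12-2\alpha$. Theorem 2 applies, and the case $\alpha=1/4$ follows by closedness. □
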